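# Rate-Limited, State Constrained Adaptive Control of Possibly Unstable Plants with an Order-Optimal Margin for Small Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper develops an optimization-free model reference adaptive controller (MRAC) that enforces Euclidean bounds on the state, the input amplitude and the input rate. The plant is linear, has a known input matrix and matched parametric uncertainty, is subject to unmatched bounded disturbances, and may be unstable. Explicit feasibility conditions guarantee the three constraints and a uniform bound on the tracking error. For $n$ states, zero initial conditions and a small disturbance bound $\bar d$, a common margin of order $\bar d\sqrt{n\ln(1/\bar d)}$ in the actuator limits and the tracking error suffices. We prove that no deterministic causal controller improves this order in $\bar d$ for any system with at least two inputs. The factor $\sqrt n$ is also necessary on a fully actuated family with $3\le n\le \bar d^{-1/16}$. With one input, or with a known plant, the optimal margin has order $\bar d$.

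## I. Introduction

An adaptive controller in a safety-critical loop must learn while the state stays in a safe set and the actuators respect their amplitude and rate limits. The rate limit is especially restrictive, because every correction of a parameter estimate consumes input rate that is also needed for tracking. A designer therefore needs to know how much reserve the uncertainty requires.

Constraints on the state and the input amplitude are treated in [2], [3]. Adaptive laws for amplitude and rate saturation appear in [4]–[6]. They modify the reference system or augment the error, and do not enforce a prescribed state bound. Recent work includes discrete-time adaptive predictive control under all three constraints, which uses online optimization [7], and output feedback with a performance envelope that widens under saturation [8]. Exact feasibility conditions for a barrier-based governor are given in [9]. Several of these works allow output feedback or an uncertain input matrix, which we do not consider.

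The closest result is Theorem 1 of Ghosh and Bhasin [1], which addresses all three constraints without optimization. It requires a Hurwitz plant close to the reference model, and unstable plants are left open there. Its feasibility conditions do not involve the rate limit. Its error bound does not vanish with the disturbance, and its proof shows that the input rate tends to zero whatever the reference.

We let the input pursue an estimate of the ideal MRAC input at bounded speed. The estimator uses measurements only when a barrier on the leverage of the regressor becomes active. Filtered regressions, forgetting and leakage are standard [10], as is the combination of tracking and prediction errors [11]. We also borrow leverage-based selection of data [12], the log-determinant potential [13], and the subtraction of a rank-one term from the information matrix in $H_\infty$ estimation [14].

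The lower bound builds on Rote's observation [15] that a pursuer with imprecise position measurements loses ground to an equally fast evader in the Euclidean plane. Here the hidden motion must be generated by one constant unknown matrix. We determine how much can be lost under this restriction.

The contributions are the following.

(i) The three constraints are enforced for possibly unstable plants, under verifiable conditions and with an explicit tracking bound (Theorem 1). The regime of [1] is also covered, after a necessary correction of its hypotheses (Remark 2).

(ii) With zero initial conditions and no disturbance, the conditions are necessary for arbitrarily accurate tracking, up to equality cases (Remark 3).

(iii) With zero initial conditions, at least two inputs and $\bar d\to0$, the margin used by the controller has the optimal order among all deterministic causal controllers (Theorem 2). To our knowledge, neither the upper nor the lower bound was known.

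Throughout, $\|\cdot\|$ is the Euclidean or induced norm, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the semidefinite order. The identity matrix is $\mathbb I$, and $B^\dagger=(B^TB)^{-1}B^T$. Statements about derivatives of Lipschitz signals hold almost everywhere.

## II. Problem Formulation

The plant and the reference model are
$$\dot x=Ax+Bu+d, \tag{1}$$
$$\dot x_r=A_rx_r+B_rr, \tag{2}$$
with $x,x_r\in\mathbb R^n$ and $u,r\in\mathbb R^m$. The state $x$ is measured. The matrix $A$ is unknown and need not be Hurwitz. The matrices $B,A_r,B_r$ are known, $B$ has full column rank, and $A_r$ is Hurwitz. The unknown disturbance is Lebesgue measurable with $\|d(t)\|\le\bar d$. The reference input is piecewise continuous with $\|r(t)\|\le\bar r$.

The aim is to keep $e=x-x_r$ small while the following hold for all $t\ge0$, with given positive bounds.

**State constraint:** $\|x(t)\|<\bar{\mathcal X}$.

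**Input amplitude constraint:** $\|u(t)\|<\bar{\mathcal U}_1$.

**Input rate constraint:** $\|\dot u(t)\|<\bar{\mathcal U}_2$.

## III. Proposed Methodology

The first two assumptions are those of [1].

**Assumption 1.** There are matrices $K_x,K_r$ with
$$A+BK_x=A_r,\qquad BK_r=B_r, \tag{3}$$
and known positive bounds $\|K_x\|\le\bar K_x$, $\|K_r\|\le\bar K_r$.

**Assumption 2.** A constant $\bar{\mathcal X}_r<\bar{\mathcal X}$ with $\|x_r(t)\|\le\bar{\mathcal X}_r$ is known.

Note that $K_r=B^\dagger B_r$ is known. Define
$$u_r=K_xx_r+K_rr,\qquad u^\star=K_xx+K_rr=u_r+K_xe .$$
The signal $u_r$ is the only input under which the undisturbed plant follows $x_r$ exactly. The tracking error obeys
$$\dot e=A_re+B(u-u^\star)+d. \tag{4}$$

**Assumption 3.** The signal $r$ is Lipschitz, and bounds $\|u_r\|\le R_1$, $\|\dot u_r\|\le R_2$ are known.

**Remark 1.** One may take
$$R_1=\sup_t\big(\bar K_x\|x_r\|+\|K_rr\|\big),\qquad R_2=\operatorname*{ess\,sup}_t\big(\bar K_x\|\dot x_r\|+\|K_r\dot r\|\big).$$
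These are the exact worst cases over $\|K_x\|\le\bar K_x$. They enter only the feasibility conditions.

Choose $h,\beta>0$ with $\beta h\le\bar{\mathcal U}_2$, and choose $\bar{\mathcal U}_1'\in(0,\bar{\mathcal U}_1)$. Put
$$\tau=h/\bar{\mathcal U}_2,\qquad \eta=\beta h^2/\bar{\mathcal U}_2,\qquad \varepsilon=h^2/(m\bar K_x^2).$$
With $x_0=x(0)$, introduce the filters
$$\begin{aligned}
\tau\dot\phi&=x-\phi, & \phi(0)&=x_0,\\
\tau\dot r_f&=r-r_f, & r_f(0)&=r(0),\\
\tau\dot u_f&=u-u_f, & u_f(0)&=0.
\end{aligned} \tag{5}$$
Let $\psi=\phi-\exp(-t/\tau)x_0$. Then $\psi$ and $\dot\phi$ are the zero-state responses of this filter to $x$ and $\dot x$. Filtering the plant equation gives
$$\zeta\triangleq u_f-B^\dagger(\dot\phi-A_r\psi)=K_x\psi-d_f, \tag{6}$$
where $d_f$ is the zero-state response to $B^\dagger d$. In particular, $\|d_f\|\le\bar\delta\triangleq\|B^\dagger\|\bar d$.

The control input is generated by
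$$u=\operatorname{sat}(p),\qquad \dot p=-\frac{\bar{\mathcal U}_2\,s}{\sqrt{\|s\|^2+\eta^2}},\qquad s=p-\hat K_x\phi-K_rr_f, \tag{7}$$
with $p(0)=K_rr(0)$. Here $\operatorname{sat}(p)=p$ if $\|p\|\le\bar{\mathcal U}_1'$, and otherwise
$$\operatorname{sat}(p)=\Big[\bar{\mathcal U}_1'+(\bar{\mathcal U}_1-\bar{\mathcal U}_1')\tanh\frac{\|p\|-\bar{\mathcal U}_1'}{\bar{\mathcal U}_1-\bar{\mathcal U}_1'}\Big]\frac p{\|p\|}.$$
This map is $C^2$ and 1-Lipschitz, and its values have norm less than $\bar{\mathcal U}_1$.

The adaptive laws are
$$\dot S=\omega\psi\psi^T-\beta(S-\varepsilon\mathbb I), \tag{8a}$$
$$\dot{\hat K}_x=\big[(\hat K_x\dot\phi+K_r\dot r_f-\dot p)\phi^T+\omega(\zeta-\hat K_x\psi)\psi^T-\beta\varepsilon\hat K_x\big]M^{-1}, \tag{8b}$$
where $S(0)=\varepsilon\mathbb I+16x_0x_0^T$, $\hat K_x(0)=0$, and
$$M=S-\phi\phi^T,\qquad \ell=\psi^TS^{-1}\psi,\qquad \omega=\beta\,\frac{\max\{0,4\ell-1\}}{1-2\ell}. \tag{8c}$$
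The weight $\omega$ is a barrier on the leverage $\ell$. The derivatives on the right of (8b) are available from (5) and (7), so no measurement is differentiated. If $r$ is continuous, then $u$ is twice continuously differentiable.

The feasibility conditions use the constants
$$g_B=\int_0^\infty\|\exp(A_rt)B\|\,dt,\qquad g_d=\int_0^\infty\|\exp(A_rt)\|\,dt,$$
$$E_0=\sup_{t\ge0}\Big(\|\exp(A_rt)e(0)\|+\bar d\int_0^t\|\exp(A_rt')\|\,dt'\Big),$$
together with
$$\begin{aligned}
\Lambda&=5n\big[1+\ln(1+20\bar{\mathcal X}^2/\varepsilon)\big],\\
\Delta&=h+\sqrt{2h^2+16\bar K_x^2\|x_0\|^2+\Lambda\bar\delta^2},\\
E&=E_0+g_B\Delta .
\end{aligned} \tag{9}$$

**Theorem 1.** Consider (1) and (2) under Assumptions 1–3, and suppose that

**F1:** $\ \bar{\mathcal X}_r+E<\bar{\mathcal X}$,

**F2:** $\ R_1+\bar K_xE\le\bar{\mathcal U}_1'$,

**F3:** $\ R_2+\bar K_x\big(\|A_r\|E+\|B\|\Delta+\bar d\big)+\beta\Delta\le\bar{\mathcal U}_2$.

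Then the closed loop with the controller (5)–(8) has a unique solution on $[0,\infty)$, with the following properties.

(i) $\|x(t)\|<\bar{\mathcal X}$ for all $t\ge0$.

(ii) $\|u(t)\|<\bar{\mathcal U}_1$ for all $t\ge0$.

(iii) $\|\dot u(t)\|<\bar{\mathcal U}_2$ for all $t\ge0$.

(iv) Every closed-loop signal, including $\omega$ and $M^{-1}$, is bounded.

(v) $\|e(t)\|\le E$ for all $t\ge0$. Moreover, with $d_\infty=\limsup_{t\to\infty}\|d(t)\|$,
$$\limsup_{t\to\infty}\|e(t)\|\le g_dd_\infty+g_B\Big(h+\sqrt{2h^2+\Lambda\|B^\dagger\|^2d_\infty^2}\Big). \tag{10}$$

Global existence and (i)–(iv) also hold when Assumption 3 and F1–F3 are replaced by the single condition

**F0:** $\ \bar{\mathcal X}_r+E_0+g_B\big(\bar{\mathcal U}_1+\bar K_x\bar{\mathcal X}+\bar K_r\bar r\big)<\bar{\mathcal X}$.

*Proof.* We first bound the barrier weight, then the estimator, and finally the tracking error.

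The vector field is measurable in time and locally Lipschitz in the state on the open set where $S\succ0$, $M\succ0$ and $\ell<1/2$. The initial point belongs to this set, so there is a unique maximal solution. Along it, (ii) and (iii) follow from (7), since $\|\dot u\|\le\|\dot p\|<\bar{\mathcal U}_2$.

In Parts 1 and 2 we work on any interval $[0,T)$ of existence on which $\|x\|\le\bar{\mathcal X}$. All bounds are independent of $T$. On this interval, $\phi$ and $\psi$ have norm at most $\bar{\mathcal X}$, and their derivatives have norm at most $2\bar{\mathcal X}/\tau$.

*Part 1: the barrier.* Equation (8a) gives
$$S(t)=\varepsilon\mathbb I+16\exp(-\beta t)x_0x_0^T+\int_0^t\exp(-\beta(t-t'))\,\omega\psi\psi^T\,dt'. \tag{11}$$
Hence $S\succeq\varepsilon\mathbb I$, and
$$\dot\ell\le2\psi^TS^{-1}\dot\psi+\beta\ell-\omega\ell^2\le\frac{4\bar{\mathcal X}^2}{\tau\varepsilon}+\beta-\omega\ell^2 .$$
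We have $\ell(0)=0$, and $\omega\ell^2\to\infty$ as $\ell\uparrow1/2$. Thus $\ell$ stays below a constant smaller than $1/2$. It follows that $\omega$ and $S$ are bounded.

By (11), $x_0^TS^{-1}x_0\le\exp(\beta t)/16$. Since $\beta\tau\le1$, the triangle inequality yields
$$(\phi^TS^{-1}\phi)^{1/2}\le\sqrt\ell+\tfrac14\exp(\beta t/2-t/\tau)<0.96 .$$
Consequently,
$$\tfrac{\varepsilon}{13}\mathbb I\preceq\tfrac1{13}S\preceq M\preceq S. \tag{12}$$

To bound the accumulated weight, let $R=20\bar{\mathcal X}^2$ and
$$D=\ln\det(\mathbb I+RS^{-1}),\qquad G=S^{-1}-(S+R\mathbb I)^{-1}.$$
Then $0\le D\le n\ln(1+R/\varepsilon)$ and $0\preceq G\preceq S^{-1}$. Whenever $\omega>0$, we have $\psi^TG\psi\ge\ell-1/20\ge1/5$. Therefore
$$\dot D=-\operatorname{tr}(G\dot S)\le-\omega/5+\beta n .$$
Multiplying by the exponential kernel and integrating by parts gives
$$\int_0^t\exp(-\beta(t-t'))\,\omega(t')\,dt'\le5n+5\sup D\le\Lambda. \tag{13}$$

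*Part 2: the estimator.* Define
$$\tilde K_x=\hat K_x-K_x,\qquad u_f^\star=K_x\phi+K_rr_f,\qquad y=p-u_f^\star,$$
$$W=\operatorname{tr}(\tilde K_xM\tilde K_x^T),\qquad Z=\operatorname{tr}(\tilde K_xS\tilde K_x^T).$$
Then $s=y-\tilde K_x\phi$ and $W=Z-\|\tilde K_x\phi\|^2$. By (6), the law (8b) can be written as
$$\dot{\hat K}_xM=(\tilde K_x\dot\phi-\dot y)\phi^T-\omega(\tilde K_x\psi+d_f)\psi^T-\beta\varepsilon\hat K_x .$$
In $\dot W$, the term $2(\tilde K_x\dot\phi)^T\tilde K_x\phi$ produced by this law cancels the contribution of $-\phi\phi^T$ to $\dot M$. Completing two squares, we obtain
$$\begin{aligned}
\dot W&=-2\dot y^T\tilde K_x\phi-\beta Z+\omega\big(\|d_f\|^2-\|\tilde K_x\psi+d_f\|^2\big)+\beta\varepsilon\big(\|K_x\|_F^2-\|\hat K_x\|_F^2\big)\\
&\le-2\dot y^T\tilde K_x\phi-\beta Z+\omega\|d_f\|^2+\beta h^2 .
\end{aligned} \tag{14}$$

The signals $\dot y$, $\omega$ and $d_f$ are bounded. Also, $\|\tilde K_x\phi\|^2\le Z$ and $W\le Z$. Young's inequality gives $\dot W\le-\beta W/2+C$ for some constant $C$, so $\hat K_x$ is bounded by (12).

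By (7), $\|p\|$ decreases whenever it exceeds $\sup\|\hat K_x\phi+K_rr_f\|$, so $p$ is bounded too. All signals are therefore bounded and stay away from the boundary of the domain. The solution continues, and (iv) holds, as long as $\|x\|\le\bar{\mathcal X}$.

*Part 3: the state.* Suppose first that F0 holds. Then $\|x_0\|<\bar{\mathcal X}$. While $\|x\|\le\bar{\mathcal X}$, we have
$$\|u-u^\star\|\le\bar{\mathcal U}_1+\bar K_x\bar{\mathcal X}+\bar K_r\bar r .$$
By (4), $\|x\|$ is then at most the left side of F0. It never reaches $\bar{\mathcal X}$, which proves (i)–(iv).

Now suppose that Assumption 3 and F1–F3 hold. Initially $y(0)=-K_xx_0$, and F2 gives $\|u^\star(0)\|\le\bar{\mathcal U}_1'$. Thus $\|u(0)-u^\star(0)\|\le\|y(0)\|<\Delta$. Let $[0,T)$ be the maximal interval of existence on which
$$\|y\|<\Delta,\qquad\|u-u^\star\|<\Delta. \tag{15}$$
There, (4) gives $\|e\|\le E$. By F1, Parts 1 and 2 apply.

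From $u^\star=u_r+K_xe$, (4), F2 and F3,
$$\|u^\star\|\le\bar{\mathcal U}_1',\qquad\|\dot u^\star\|\le\bar{\mathcal U}_2-\beta\Delta .$$
Since $\tau\dot u_f^\star=u^\star-u_f^\star$ and $u_f^\star(0)=u^\star(0)$, the same two bounds hold for $u_f^\star$. In particular,
$$\operatorname{sat}(u_f^\star)=u_f^\star,\qquad \|u^\star-u_f^\star\|\le h-\tau\beta\Delta. \tag{16}$$
The inequality $a^2/\sqrt{a^2+\eta^2}\ge a-\eta/2$, valid for $a\ge0$, now gives
$$2s^T\dot y\le-2\beta\Delta\|s\|+\beta h^2. \tag{17}$$

Consider the Lyapunov function $V=\|y\|^2+W$. Because $\tilde K_x\phi=y-s$,
$$V=s^T(2y-s)+Z\le2\Delta\|s\|+Z .$$
Combining this with (14) and (17),
$$\dot V\le2s^T\dot y-\beta Z+\omega\|d_f\|^2+\beta h^2\le-\beta V+\omega\|d_f\|^2+2\beta h^2 .$$
Furthermore, $V(0)=16\|K_xx_0\|^2+\varepsilon\|K_x\|_F^2$. Hence
$$\|y(t)\|^2\le16\bar K_x^2\|x_0\|^2\exp(-\beta t)+2h^2+\int_0^t\exp(-\beta(t-t'))\,\omega\|d_f\|^2\,dt'. \tag{18}$$
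By (13), $\|y\|\le\Delta-h$. By (16), $\|u-u^\star\|\le\Delta-\tau\beta\Delta$. Both inequalities in (15) thus hold with a fixed gap, so $T=\infty$. This proves (i)–(iv) and the first claim of (v).

Finally, $\limsup\|d_f\|\le\|B^\dagger\|d_\infty$. Splitting the integral in (18) at a large fixed time and using (13) gives
$$\limsup_{t\to\infty}\|y(t)\|^2\le2h^2+\Lambda\|B^\dagger\|^2d_\infty^2 .$$
Inequality (10) follows from (16) and (4). ∎

**Remark 2 (relation to [1]).** Let $\rho_0=-\max\operatorname{Re}\lambda(A_r)$ and $0<\rho<\rho_0$. Let $A_r^TP+PA_r=-Q$ with $Q\succ0$. The conditions of [1], with $\|u\|$ replaced by $\bar{\mathcal U}_1$ as in its proof, are $\|B\|\bar K_x<\rho$ and
$$\bar{\mathcal E}_d\triangleq\bar{\mathcal X}-\bar{\mathcal X}_r-\frac{\|B\|}\rho\big(\bar{\mathcal U}_1+\bar K_x\bar{\mathcal X}+\bar K_r\bar r\big)>\frac{2\lambda_{\max}(P)\bar d}{\lambda_{\min}(Q)}.$$
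Its barrier argument also needs $\|e(0)\|<\bar{\mathcal E}_d$.

For normal $A_r$, these conditions imply F0. Indeed, $g_B\le\|B\|/\rho$ and $E_0\le\max\{\|e(0)\|,\bar d/\rho_0\}$. Evaluating the Lyapunov equation on an eigenvector gives $1/\rho_0\le2\lambda_{\max}(P)/\lambda_{\min}(Q)$, so $E_0<\bar{\mathcal E}_d$.

For general $A_r$, the conditions of [1] are insufficient. Take
$$A_r=\begin{pmatrix}-1&4\\0&-1\end{pmatrix},\quad A=\begin{pmatrix}-1&4\\a&-1\end{pmatrix},\quad B=B_r=\begin{pmatrix}0\\1\end{pmatrix},\quad 0<a<\tfrac14 .$$
The matrix $A$ is Hurwitz. With $\bar K_x=1/4$, $\rho=1/2$ and $\bar d=3\bar{\mathcal U}_1$, the conditions hold for some $\bar{\mathcal X}$ independent of $a$. Let $r=0$, $x_0=x_r(0)=0$ and $d=2\bar{\mathcal U}_1B$. Since $\exp(At)$ is entrywise nonnegative, every admissible input gives
$$\liminf_{t\to\infty}x_1(t)\ge\frac{4\bar{\mathcal U}_1}{1-4a}.$$
This exceeds $\bar{\mathcal X}$ for $a$ near $1/4$. Condition F0 repairs the statement by using the gain $g_B$. Conditions F1–F3 remove the small-gain requirement altogether.

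**Remark 3 (exactness without disturbance).** Let $\bar d=0$ and $x_0=x_r(0)=0$, so that $\Delta=(1+\sqrt2)h$. For any $\bar K_x$, conditions F1–F3 hold for small $h$ and suitable $\bar{\mathcal U}_1'$ as soon as
$$\bar{\mathcal X}_r<\bar{\mathcal X},\qquad R_1<\bar{\mathcal U}_1,\qquad R_2<\bar{\mathcal U}_2 .$$
The tracking error is then at most $(1+\sqrt2)g_Bh$.

Conversely, suppose that inputs satisfying the three constraints make $\sup\|e\|$ arbitrarily small. Since $u-u_r=B^\dagger(\dot e-Ae)$, their averages over each fixed interval converge to those of $u_r$. Amplitude and Lipschitz bounds pass to this limit. Hence $\|x_r\|\le\bar{\mathcal X}$, $\|u_r\|\le\bar{\mathcal U}_1$ and $\|\dot u_r\|\le\bar{\mathcal U}_2$. When $\bar{\mathcal X}_r,R_1,R_2$ are the exact suprema, only the equality cases remain undecided.

**Remark 4 (one input).** If $m=1$ and $x_0=0$, discard (8) and use $s=p-\zeta-K_rr_f=y+d_f$ in (7). Then (i)–(iii) and $\|e\|\le E$ hold under F1–F3 with the smaller value $\Delta=\bar\delta+2h$.

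To see this, work on the interval (15). If $|y|\ge\bar\delta+h$, then $s$ has the sign of $y$ and $|s|\ge h$. Therefore $|\dot p|\ge\bar{\mathcal U}_2-\beta h/2>|\dot u_f^\star|$, and $|y|$ decreases. Thus $|y|\le\Delta-h$, and (16) closes the argument as before.

## IV. Optimality Results

We now show that the factor $\sqrt\Lambda$ in (9) has the right order. Fix $A_r$, $B$ and $\bar K_x>0$, and take $B_r=B$ and $x_0=x_r(0)=0$.

A *scenario* is a triple $(K_x,r,d)$ in which $r$ is Lipschitz, $r(0)=0$, and
$$\|K_x\|\le\bar K_x,\qquad\|d\|\le\bar d,\qquad\|r\|,\ \|u_r\|,\ \|\dot u_r\|\le1 .$$
Thus unit actuator limits would allow exact tracking with a known, undisturbed plant.

A *controller* is any deterministic rule that determines $u$ on $[0,t]$ from $x$ and $r$ on $[0,t]$. We require only that the closed loop have a unique solution on each interval $[0,t]$ in each scenario. The rule may use $A_r,B,\bar K_x,\bar d$, unlimited memory and online optimization.

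A controller *achieves margin* $\mu$ if, in every scenario, $u$ is Lipschitz and
$$\|u\|\le1+\mu,\qquad\|\dot u\|\le1+\mu,\qquad\|e\|\le\mu .$$
The last inequality is the state constraint in the tracking-error form used in [1]. Let $\mu^*(\bar d)$ be the infimum of the achievable margins.

**Theorem 2.** In each case below there are $c,C,d_0>0$ such that the stated bounds hold for $0<\bar d\le d_0$.

(i) If $m\ge2$, then
$$c\,\bar d\sqrt{\ln(1/\bar d)}\le\mu^*(\bar d)\le C\,\bar d\sqrt{\ln(1/\bar d)} .$$

(ii) If $A_r=-\mathbb I$, $B=\mathbb I$, $\bar K_x=1$ and $3\le n\le\bar d^{-1/16}$, then
$$c\,\bar d\sqrt{n\ln(1/\bar d)}\le\mu^*(\bar d)\le C\,\bar d\sqrt{n\ln(1/\bar d)} .$$

(iii) If $m=1$, or if the controller is given $K_x$, then $c\,\bar d\le\mu^*(\bar d)\le C\,\bar d$.

In (i) and (iii) the constants depend on $A_r,B,\bar K_x$. In (ii) they are absolute. The controller (5)–(8) attains the upper bounds in (i) and (ii).

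*Proof.* Part 1 proves the upper bounds and (iii). Parts 2 and 3 show that $N$ suitably designed rounds force a margin of order $\bar d\sqrt N$. Part 4 constructs the rounds.

*Part 1: upper bounds and case (iii).* In Theorem 1 take
$$h=\sqrt n\,\bar\delta,\quad\beta=1,\quad R_1=R_2=1,\quad\bar{\mathcal X}_r=g_B,\quad\bar{\mathcal X}=g_B+1 .$$
Since $m\le n$, we have $\varepsilon\ge\bar\delta^2/\bar K_x^2$, and hence
$$\Delta\le\bar\delta\sqrt n\,\Big(1+\sqrt{7+5\ln(1+20\bar K_x^2\bar{\mathcal X}^2/\bar\delta^2)}\Big).$$
Put $\bar{\mathcal U}_1=\bar{\mathcal U}_2=1+\mu$ and $\bar{\mathcal U}_1'=1+\mu/2$, where $\mu=C'(\bar d+\Delta)$. For a large constant $C'$ and small $\bar d$, conditions F1–F3 hold and $E\le\mu$. In case (ii), $g_B=g_d=1$ and $\Delta\to0$ uniformly over the allowed $n$, so the constants are absolute.

For the upper bound in (iii), use Remark 4 with $h=\bar\delta$ if $m=1$. If $K_x$ is known, use $u=u^\star$ and (4).

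For the lower bounds, fix a controller that achieves margin $\mu$. Its initial input is the same in all scenarios with the same prior information. Choose $\alpha_1$ to be the first coordinate vector of $\mathbb R^m$ or its negative, so that $\alpha_1^Tu(0)\le0$.

By (4), $u-u_r+B^\dagger d=B^\dagger(\dot e-A_re)+K_xe$. If $\|K_x\|\le1$, it follows that for every $t\ge0$,
$$\Big\|4\int_t^{t+1/4}(u_r-u-B^\dagger d)\,dt'\Big\|\le\kappa\mu,\qquad\kappa=\|B^\dagger\|(8+\|A_r\|)+1. \tag{19}$$
Take $K_x=0$, $r=\min\{t,1/4\}\alpha_1$ and $d=-\bar dB\alpha_1/\|B\|$. On $[0,1/4]$, the $\alpha_1$-component of the integrand is at least $\bar d/\|B\|-\mu$. Hence $(\kappa+1)\mu\ge\bar d/\|B\|$, which completes (iii).

*Part 2: a family of references.* Let $m\ge2$ and $\delta=\bar d/(4\|B\|)$. Fix an integer $N\ge4$, put $\theta=N^{-1/2}$, and fix times
$$0=t_0<t_1<\dots<t_N\le\tfrac18,\qquad t_{N+1}=t_N+\tfrac14 .$$
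Write $I_k=[t_{k-1},t_k]$, $T_k=t_k-t_{k-1}$ and $\vartheta_k=\delta\theta/T_k$.

Let $\Pi\subset\mathbb R^m$ be the plane of the first two coordinates, with orthonormal basis $(\alpha_1,\nu_1)$. Given signs $\sigma_1,\dots,\sigma_N$, obtain $(\alpha_{k+1},\nu_{k+1})$ by rotating $(\alpha_k,\nu_k)$ so that
$$\alpha_{k+1}=\alpha_k\cos\theta+\sigma_k\nu_k\sin\theta .$$

Start from $K_0=0$ and $v(0)=0$. On $I_k$, $k\le N$, set
$$r=v-K_{k-1}x_r,\qquad\dot v=(1-\vartheta_k/4)\alpha_k+w, \tag{20}$$
where $w(t)\perp\Pi$. At $t_k$, let $v$ jump by $\sigma_k\delta\nu_k$, and put
$$K_k=K_{k-1}+\sigma_k\delta\nu_kf_k .$$
Here $f_k$ is a row vector with $f_kx_r(t_k)=1$, so $r$ is continuous. On $I_{N+1}$, set $r=v-K_Nx_r$ and $\dot v=\alpha_{N+1}$.

The vector $f_k$ and the signal $w$ on $I_k$ may depend on $\sigma_1,\dots,\sigma_{k-1}$ but not on later signs. Part 4 will ensure that, for all signs, all $k\le j\le N$ and all $t\in I_k$,
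$$|f_jx_r(t)|\le3\cdot64^{k-j},\qquad|f_j\dot x_r(t)|\le5\cdot64^{k-j}/T_k, \tag{21}$$
$$\delta\sum_{i=1}^N\|f_i\|\le\frac1N,\qquad\|w(t)\|^2\le\frac{\vartheta_k}{16},\qquad T_k\ge\frac{576\,\delta}\theta, \tag{22}$$
with $N\to\infty$ as $\bar d\to0$.

We claim that for small $\bar d$ and $0\le J\le N$, the gain $K_J$ and the reference $r$ frozen after $t_{J+1}$ satisfy the scenario bounds. For $k\le\min\{J+1,N\}$, on $I_k$ we have
$$\dot u_r=(1-\vartheta_k/4)\alpha_k+w+\delta\sum_{j=k}^J\sigma_j\nu_jf_j\dot x_r .$$
Note that $\vartheta_k<1$, $|\alpha_k^T\nu_j|\le(j-k)\theta$, and $5\sum_{i\ge1}i\,64^{-i}<1/8$. By (21), the $\alpha_k$-component of $\dot u_r$ therefore lies in $[0,1-\vartheta_k/8]$. The $\nu_k$-component has square at most $36\delta^2/T_k^2\le\vartheta_k/16$. Hence
$$\|\dot u_r\|^2\le(1-\vartheta_k/8)^2+\vartheta_k/8\le1 .$$
On $I_{N+1}$, with $J=N$, we have $\dot u_r=\alpha_{N+1}$.

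The case $J=k-1$ shows that $\|\dot v\|\le1$. By (22), $\|v\|\le3/8+N\delta\le2/5$ and $\|K_J\|\le1/N$. Since $\sup\|x_r\|\le g_B\sup\|r\|$, for large $N$ we obtain $\|r\|\le1/2$, $\|u_r\|\le1$ and $\|K_J\|\le\bar K_x$. After $r$ is frozen,
$$\|\dot u_r\|=\|K_J\dot x_r\|\le(\|A_r\|g_B+\|B\|)/N\le1 .$$
This proves the claim.

*Part 3: choice of the signs.* We show that
$$\mu\ge\frac{\delta\sqrt N}{3(\kappa+1)}. \tag{23}$$
We may assume that $\mu\le\delta\sqrt N$.

Run $N+1$ experiments in order. Experiment $k$ uses the gain $K_x=K_{k-1}$ and the reference frozen after $t_k$. Its disturbance is zero after $t_{k-1}$, and
$$d=B(K_{k-1}-K_{i-1})x\quad\text{on }I_i,\ i<k,$$
where $x$ is the trajectory recorded in experiment $k-1$.

Inductively, that trajectory satisfies $\|e\|\le\mu$ and $\dot x=A_rx+B(u-K_{i-1}x)$ on $I_i$. By (21) and (22),
$$\|d\|\le\|B\|\big(3\cdot\tfrac{64}{63}\,\delta+\mu/N\big)<4\|B\|\delta=\bar d .$$
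Thus experiment $k$ is a scenario. The recorded state and input solve its closed-loop equations on $[0,t_{k-1}]$. By causality and uniqueness, experiment $k$ repeats them there, which continues the induction.

After experiment $k\le N$, choose $\sigma_k$ so that $\sigma_k\nu_k^T(v-u)(t_k^-)\ge0$. Define the lag
$$z_k=\alpha_k^T(v-u)(t_{k-1}^+),$$
so that $z_1\ge0$. By the rate limit, $\alpha_k^T(v-u)$ decreases by at most $\delta\theta/4+\mu T_k$ on $I_k$. After the jump, $\sigma_k\nu_k^T(v-u)\ge\delta$. Since $\sin\theta\ge0.95\,\theta$,
$$z_{k+1}\ge(z_k-\delta\theta/4-\mu T_k)\cos\theta+\delta\sin\theta\ge z_k\cos\theta+0.7\,\delta\theta-\mu T_k .$$
Now $\cos^N\theta\ge(1-\frac1{2N})^N\ge\frac12$, so
$$z_{N+1}\ge0.35\,\delta\sqrt N-\mu/8 .$$

In the last experiment, $u_r=v$ and $d=0$ on $I_{N+1}$. Throughout this interval, $\alpha_{N+1}^T(u_r-u)\ge z_{N+1}-\mu/4$. Inequality (19) now gives (23).

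*Part 4: construction of the rounds.* For case (i), take
$$N=\big\lfloor\tfrac1{12}\ln(1/\bar d)\big\rfloor,\qquad t_k=16^{k-N}/N\quad(1\le k\le N),\qquad w=0 .$$
The asymptotic estimates below refer to $\bar d\to0$ and are uniform in $k$ and the signs. For small $\bar d$ we have $T_k\ge t_1\ge\bar d^{1/4}$. Thus the last condition in (22) holds, $\vartheta_k=o(1)$, and $N\delta=o(t_1)$.

Suppose that $K_0,\dots,K_{k-1}$ have been defined and have norm at most 1. On $[0,t_k]$, (20) gives
$$\|v(t)\|\le(1+o(1))t,\qquad\alpha_k^Tv(t)\ge t-2t_{k-1}-o(t_k).$$
On $I_i$ we have $\dot x_r=(A_r-BK_{i-1})x_r+Bv$. Gronwall's inequality yields $x_r(t)=O(t^2)$. As $t\le1/N$, it follows that $B^\dagger\dot x_r=v+o(t)$. Integrating, and using $t_{k-1}\le t_k/16$,
$$\alpha_k^TB^\dagger x_r(t_k)\ge\big(\tfrac38-o(1)\big)t_k^2\ge t_k^2/3 .$$

Define $f_k=\alpha_k^TB^\dagger/\big(\alpha_k^TB^\dagger x_r(t_k)\big)$. Then $\|f_k\|\le3\|B^\dagger\|/t_k^2$, so $\delta\sum_{i\le k}\|f_i\|=O(\bar d^{1/2})\le1/N$. This continues the induction and proves (22). For $t\in I_k$ and $j\ge k$,
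$$|f_jx_r(t)|\le\big(\tfrac32+o(1)\big)\frac{t_k^2}{t_j^2},\qquad|f_j\dot x_r(t)|\le(3+o(1))\frac{t_k}{t_j^2}.$$
These estimates imply (21). The lower bound in (i) follows from (23).

For case (ii), take
$$L=\big\lfloor\tfrac1{20}\ln(1/\bar d)\big\rfloor,\qquad N=(n-2)L,\qquad T_k=T=\frac1{8N}\quad(k\le N).$$
Put $b_0=0$ and $b_l=2\delta N^2\,64^{l-1}$ for $1\le l\le L$. Index the rounds by $k=(i-3)L+l$, with $3\le i\le n$ and $1\le l\le L$.

We prescribe the projection $\xi$ of $x_r$ onto $\Pi^\perp$, starting from $\xi(0)=0$. In round $k$, coordinate $i$ moves from $b_{l-1}$ to $b_l$ along the cubic with zero end slopes. The other coordinates of $\xi$ stay fixed. Every $K_k$ has range in $\Pi$, so the choice $w=\dot\xi+\ddot\xi$ in (20) produces exactly this motion.

Let $f_kx=x_i/b_l$, so that $f_kx_r(t_k)=1$. If round $j\ge k$ uses the same coordinate, then on $I_k$
$$|f_jx_r|\le64^{k-j},\qquad|f_j\dot x_r|\le\tfrac32\,64^{k-j}/T .$$
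If round $j$ uses a later coordinate, both quantities vanish. This proves (21). Moreover,
$$\delta\sum_k\|f_k\|\le\frac{64}{63}\cdot\frac{n-2}{2N^2}\le\frac1N,\qquad\|w\|\le\frac{8b_L}{T^2}=16\,\delta N^4\,64^L .$$

Since $\vartheta_k=8\delta\sqrt N$, the last two conditions in (22) hold once $\delta N^8\,4096^L$ is below an absolute constant. For $n\le\bar d^{-1/16}$, this quantity is at most $\bar d^{\,0.08}L^8$, which tends to zero. Finally, $N\ge nL/3$ and $\kappa=10$, so (23) gives the lower bound in (ii) with absolute constants. ∎

**Remark 5.** The lower bounds use only the rate limit and the tracking requirement. The gains in their proof satisfy $\|K_x\|\le1/N$, so an arbitrarily small fixed uncertainty ball already forces the logarithmic factor as $\bar d\to0$.

## V. Conclusion

We have given an optimization-free MRAC law that meets state, amplitude and rate constraints for possibly unstable plants with matched uncertainty, together with explicit feasibility conditions and tracking bounds. For zero initial conditions, Euclidean limits and at least two inputs, its margin has the optimal order $\bar d\sqrt{\ln(1/\bar d)}$ as $\bar d\to0$.

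At a fixed positive disturbance level, F1–F3 are sufficient but need not be necessary. Without disturbances, the error can be made arbitrarily small, but convergence to zero is not claimed. The dependence on $n$ has been shown to be sharp only for the fully actuated family. The dependence on $n$ for a fixed number of inputs, and the effect of randomization or reference preview, remain open.
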